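# The Minimax Regret of Federated Online Sparse Linear Regression and the Gain from Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much collaboration helps in online sparse linear regression with decentralized data (OSLR-DecD). Each of $M$ clients predicts from $b$ out of $d$ attributes and then reads $k\ge0$ more. Any $b$ attributes of an instance have norm at most one, and the whole instance has squared norm at most $\rho\in[1,d/b]$. For $d\ge2b$ and $T\ge\mathrm{poly}(d)$, we prove that the minimax regret is $\tilde\Theta(M\sqrt T+\sqrt{MTV})$ with collaboration and $\tilde\Theta(M\sqrt{T(1+V)})$ without it. Here $V=\frac{b}{b+k}(\rho+\frac{\rho^2}{k+1}\mathbb I_{b\ge2})$, and only powers of $\ln d$ are hidden. Up to logarithms, our algorithm improves both leading terms in the regret of FedAMRO by at least $\sqrt b$, and one of them by up to $b^{3/2}$. Collaboration gains a factor $\tilde\Theta(\sqrt{\min\{M,1+V\}})$, so the earlier condition $d=o(M)$ is not needed.

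## 1 Introduction

A network of clinics or sensors often faces two restrictions together. Its data arrive at separate sites, and each site can afford only a few measurements per example. OSLR-DecD models this situation. In round $t$, client $j$ predicts $\hat y_t^{(j)}$ from $b$ attributes of $x_t^{(j)}\in\mathbb R^d$. It then receives $y_t^{(j)}$ and reads $k=b'-b$ further attributes. The regret is

$$\mathrm{Reg}(w)=\sum_{j=1}^M\sum_{t=1}^T\Big[(\hat y_t^{(j)}-y_t^{(j)})^2-(\langle w,x_t^{(j)}\rangle-y_t^{(j)})^2\Big],$$

where $w\in\mathcal W_b=\{w:\|w\|_0\le b,\ \|w\|_2\le1\}$.

The problem was introduced in *On the Power of Federated Learning for Online Sparse Linear Regression with Decentralized Data*, which we call the FedAMRO paper. For $k\ge2$ and $N=\binom db$, the leading terms of its regret bound are

$$O\left(\Big(M\sqrt T+\frac{d-b}{k}\sqrt{MT}\Big)\frac{\ln(NT)}{\sqrt{\ln N}}\right).\tag{1}$$

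That paper also states a lower bound $\Omega(M\sqrt{dT/b'})$ for noncooperative algorithms with $b=1$. It concludes that collaboration is necessary if $d=o(M)$, and asks whether the gap can be closed and the condition relaxed. Both problems are parts of one question: *what is the best possible regret with collaboration, and what is it without?*

### 1.1 Main Results

Let $\rho\in[1,d/b]$ bound the energy $\|x\|_2^2$ of an instance. The setting of the FedAMRO paper is $\rho=d/b$. Define

$$V=\frac b{b'}\Big(\rho+\frac{\rho^2}{k+1}\,\mathbb I_{b\ge2}\Big).\tag{2}$$

The following statements hold for $T\ge\mathrm{poly}(d)$. Those involving lower bounds also assume $d\ge2b$.

(1) **Upper bound.** For all $k\ge0$, our algorithm FedSER has expected regret $O((M\sqrt T+\sqrt{MTV})\sqrt{\ln d})$. The first term is free of $b$. The second depends polynomially on the energy and only logarithmically on the dimension.

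(2) **Lower bounds.** Every federated algorithm has regret $\tilde\Omega(M\sqrt T+\sqrt{MTV})$, and every noncooperative algorithm has regret $\tilde\Omega(M\sqrt{T(1+V)})$. Both are tight. If $b$ or $k$ is bounded, the remaining gap is $O(\sqrt{\ln d})$.

(3) **Gain from collaboration.** The ratio of the two minimax regrets is $\tilde\Theta(\sqrt{\min\{M,1+V\}})$. For $b=1$ and $\rho=d$, it diverges as soon as $M$ and $d/b'$ are $\omega(\ln d)$.

(4) **Communication and computation.** As in FedAMRO, a client exchanges $O(d^2)$ numbers per round, and the server is not polynomial-time. We make no privacy claim.

### 1.2 Technical Contributions

The first technique regularizes the law of a short random sketch of the hypothesis at two lengths. The shorter sketch controls the true losses, which averaging over clients cannot reduce. The longer one controls the estimation noise, which averaging does reduce.

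The second is a sampling design for the additional attributes, chosen by maximizing a logarithmic criterion. Its variance depends on $\rho$ and not on $d$, even when instances and hypotheses have a few large coordinates.

The third is a hard instance in which a nearly optimal learner must spend most of its $b$ attributes on coordinates that reveal nothing. We reduce learning on this instance to finding a weakly planted subgraph by edge queries.

## 2 Related Work

For one client (OSLR) and instances of bounded Euclidean norm, Foster et al. (2016) obtained regret $O((d/k)^2\sqrt{T\ln N})$ and proved computational hardness. The best bounds we know of are due to Cao et al. (2026). They are $O((d/k)\sqrt{T\ln N})$ for $k\ge2$ and $O(\sqrt{NT}\ln T)$ for $k\le1$, with a lower bound $\Omega(\sqrt{dT/(bb')})$ on instances with $\pm1$ entries. Our hard instances start from a one-factor model, as theirs do. The value of collaboration was studied by Patel et al. (2023) for convex optimization and by Li et al. (2024) for model selection.

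Several of our ingredients are known.

- The sketch is Maurey's empirical method (Pisier, 1981), with sampling by squared weights as in Hazan & Koren (2012).
- Kukliansky & Shamir (2015) sample attributes according to second moments. Our design uses the optimality argument of Kiefer & Wolfowitz (1960) and needs no such knowledge.
- Li et al. (2024) separate an averaged estimate into loss and noise.
- Zimmert & Seldin (2020) use two regularizers for delay and bandit feedback, and Bubeck et al. (2018) add a log-barrier to entropy for sparse bandits.
- Our lower bounds use the Bernoulli prior of Arias-Castro et al. (2013) and Gaussian splitting (see Leiner et al., 2021).
- Query lower bounds for planted subgraphs appear in Rácz & Schiffer (2019) and Huleihel et al. (2021). We prove the version that we need.

## 3 Preliminaries and Problem Setting

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. Tildes hide powers of $\ln d$ only. We write $x[S]$ for a subvector, $e_i$ for a basis vector, and $I_S$ for the coordinate projection onto $S$.

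Let $1\le b<d$ and $0\le k\le d-b$. An oblivious adversary chooses labels in $[-1,1]$ and instances in

$$\mathcal X_\rho=\{x:\ \|x[S]\|_2\le1\text{ for all }|S|=b,\ \ \|x\|_2^2\le\rho\}.$$

The first constraint is the assumption of the FedAMRO paper. Averaging it over $S$ gives $\|x\|_2^2\le d/b$, so $\rho=d/b$ adds no restriction. The learner knows $\rho$. For general bounds $U,X,Y$ on weights, subvectors and labels, our upper bounds scale by $\max\{UX,Y\}^2$ and our lower bounds by $\min\{UX,Y\}^2$.

In each round a client chooses a $b$-set $S$ and a linear hypothesis supported on $S$, of any norm. It reads $x[S]$, predicts, and receives $y$. It then chooses and reads at most $k$ more attributes. Federated algorithms may exchange arbitrary messages between rounds, and noncooperative algorithms exchange none. Let $R_{\rm fed}$ and $R_{\rm non}$ be the minimax values of $\sup_{w\in\mathcal W_b}\mathbb E[\mathrm{Reg}(w)]$ for the two classes.

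## 4 A Better Estimator for OSLR

We treat the label as coordinate $0$. An *action* is a pair $a=(S,w)$, where $|S|=b$ and $w\in\mathcal W_b$ is supported on $S$. Put

$$\bar S=S\cup\{0\},\qquad v=(-1,w),\qquad z=(y,x),\qquad A=zz^\top.$$

The loss of $a$ is $v^\top Av\le4$. Moreover $\|v\|_2^2\le2$, $\|z[\bar S]\|_2^2\le2$, $\|z\|_2^2\le2\rho$ and $\|z\|_\infty\le1$.

A *symbol* $g$ of $a$ is drawn as follows. Choose $i\in\bar S$ with probability $r_i=(v_i^2+1/b)/4$. Round $v_i/r_i$ without bias to an adjacent integer $\zeta$, and set $g=\zeta e_i$. With the remaining probability set $g=0$.

**Lemma 1.** *We have $\mathbb Eg=v$, $\mathbb E[gg^\top]\preceq5I_{\bar S}$ and $\|g\|_1\le3\sqrt b$. Over all actions, $g$ takes at most $d^5$ values.*

A *sketch* $\omega=(g_1,g_1',\dots,g_s,g_s')$ consists of $2s$ independent symbols of one action. Let $\bar g,\bar g'$ be the averages of the unprimed and primed symbols, and define

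$$\ell(\omega)=\bar g^\top A\bar g',\qquad \ell^{[1]}(g_1,g_1')=g_1^\top Ag_1'.$$

Both have mean $v^\top Av$ given the action. Let $\Omega$ be the finite set of sketches that have positive probability under some action. We estimate the function $\ell$ on $\Omega$ with the following design.

**Lemma 2.** *Let $h\ge2$. Let $(u,u')$ be a random pair of vectors with finitely many values, each vector supported on some $\bar S$. There is a rule, independent of $z$, that samples at most $h$ attributes and yields a matrix $\hat A$ with $\mathbb E\hat A=A$, $|\hat A_{il}|\le2(d+1)^2$ and*

$$\mathbb E\big(u^\top(\hat A-A)u'\big)^2\le C\Big(\frac\rho h+\frac{\rho^2}{h^2}\Big)\,\mathbb E\big[\|u\|_2^2\|u'\|_2^2\big].$$

*Here $(u,u')$ is independent of the sampling.*

Let $P$ be a finite mixture of actions whose sketch law $q$ is positive on $\Omega$. The client plays $(S^\circ,w^\circ)\sim P$. We write $(a,\omega)$ for an independent draw of an action and its sketch. Set $\pi_{il}=P(i,l\in\bar S)$ and $\pi_i=\pi_{ii}$. There are three regimes.

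**Regime I: $k\le2$ or $b=1$.** Take $s=1$. Draw $\lfloor k/b\rfloor$ more actions from $P$ and read their supports. Let $\hat\pi_{il}$ be the fraction of the drawn actions, including the played one, whose set $\bar S$ contains $i$ and $l$. Put $\hat A_{il}=A_{il}\hat\pi_{il}/\pi_{il}$, with $0/0=0$, and $\hat\ell(\omega)=g_1^\top\hat Ag_1'$.

**Regime II: $k\ge\max\{b,3\}$ and $b\ge2$.** Take $s=b$. Apply Lemma 2 to $(\bar g,\bar g')$ with $h=k$, and put $\hat\ell(\omega)=\bar g^\top\hat A\bar g'$.

**Regime III: $3\le k<b$.** Take $s=k$, $n=\lfloor k/3\rfloor$ and $\gamma=(d+1)^{-6}$. Obtain $\hat A^0$ from Lemma 2, applied to $(v,v)$ with $h=k-n$. Define

$$\tilde z_i=\frac{z_i}{\pi_i}\mathbb I_{i\in\bar S^\circ,\ \pi_i\ge\gamma},\qquad W_l=\mathbb E_a\Big[v_l^2\sum_{i\in\bar S}\tilde z_i^2\Big],\qquad p_l=\frac{W_l}{2\|W\|_1}+\frac1{2(d+1)},$$

with $p$ uniform if $W=0$. Draw $J_1,\dots,J_n$ independently from $p$ and set $\hat z=\frac1n\sum_r z_{J_r}e_{J_r}/p_{J_r}$. Form two more matrices.

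- Row $i$ of $\hat A^1$ is $\tilde z_i\hat z^\top$ if $\pi_i\ge\gamma$, and is copied from $\hat A^0$ otherwise.
- Entry $(i,l)$ of $\hat A^2$ is $A_{il}\mathbb I_{i,l\in\bar S^\circ}/\pi_{il}$ if $\pi_{il}\ge\gamma$, and is copied from $\hat A^0$ otherwise.

With $\Delta=\bar g-v$ and $\Delta'=\bar g'-v$, put

$$\hat\ell(\omega)=\mathbb E_a\big[v^\top\hat A^0v+(\Delta+\Delta')^\top\hat A^1v+\Delta^\top\hat A^2\Delta'\ \big|\ \omega\big].\tag{3}$$

In all regimes the additional attributes are read in one batch.

**Lemma 3.** *We have $\mathbb E\hat\ell(\omega)=\ell(\omega)$ for every $\omega\in\Omega$, and*

$$\mathbb E\sum_\omega q(\omega)\big(\hat\ell(\omega)-\ell(\omega)\big)^2\le CV/s.$$

*In Regime I, $q(\omega)|\hat\ell(\omega)-\ell(\omega)|\le18b$. In Regimes II and III, $|\hat\ell(\omega)-\ell(\omega)|\le d^C$.*

## 5 A Federated Algorithm for OSLR-DecD

Let $\mathcal Q$ be the convex hull of the sketch laws of all actions. These laws are continuous in $w$, so $\mathcal Q$ is compact. Each of its points is induced by a finite mixture of actions.

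### 5.1 Prediction on Clients

In round $t$ the server holds $q_t\in\mathcal Q$ and a mixture $P_t$ that induces it. It draws an independent action for each client. It sends the action together with the $O(d^2)$ indices and moments required in Section 4. The client predicts, reads its additional attributes, and returns at most three matrices. All sampling is independent across clients.

### 5.2 Federated Updating on Server

Let $\hat\ell_t$ be the average of the clients' estimators. Write $H(q)=\sum q\ln q$, and let $q^{[1]}$ be the marginal law of $(g_1,g_1')$. The server uses

$$q_t=\operatorname*{arg\,min}_{q\in\mathcal Q}\ \sum_{t'<t}\langle q,\hat\ell_{t'}\rangle+\psi(q),\qquad \psi(q)=\frac{H(q^{[1]})}\eta+\frac{H(q)}{s\eta}+\beta\sum_{\omega\in\Omega}\ln\frac1{q(\omega)}.\tag{4}$$

Here $\beta=36b$ in Regime I and $\beta=0$ otherwise. The set $\mathcal Q$ contains a positive point and $H$ has infinite slope at the boundary, so $q_t$ is positive on $\Omega$.

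We call this algorithm FedSER (Federated Sketch Entropy Regularization), and SER when $M=1$.

## 6 Main Results

### 6.1 Upper Bound on the Regret of SER

**Theorem 1.** *With $\eta=\sqrt{\ln d/(T(1+V))}$, SER satisfies $\mathbb E[\mathrm{Reg}(w)]\le C\sqrt{T(1+V)\ln d}+d^C$ for all $w\in\mathcal W_b$.*

This is the case $M=1$ of Theorem 2. Table 1 compares the leading terms.

Table 1: Regret bounds for one client.

| Algorithm | $\rho$ | $k$ | Leading term |
|---|---|---|---|
| Foster et al. (2016) | $1$ | $\ge2$ | $(d/k)^2\sqrt{T\ln N}$ |
| Cao et al. (2026) | $1$ | $\ge2$ | $(d/k)\sqrt{T\ln N}$ |
| Cao et al. (2026) | $1$ | $\le1$ | $\sqrt{NT}\ln T$ |
| SER | $1$ | $\ge0$ | $\sqrt{T\ln d}$ |
| AMRO (FedAMRO paper) | $d/b$ | $\ge2$ | $\frac{d-b}k\sqrt T\,\frac{\ln(NT)}{\sqrt{\ln N}}$ |
| SER | $d/b$ | $\ge0$ | $\big(\sqrt{d/b'}+\frac{d\,\mathbb I_{b\ge2}}{\sqrt{bb'(k+1)}}\big)\sqrt{T\ln d}$ |

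### 6.2 Upper Bound on the Regret of FedSER

**Theorem 2.** *With $\eta=\sqrt{\ln d/(T(1+V/M))}$, FedSER satisfies*

$$\forall w\in\mathcal W_b,\qquad\mathbb E[\mathrm{Reg}(w)]\le C\big(M\sqrt T+\sqrt{MTV}\big)\sqrt{\ln d}+Md^C.$$

*With the doubling trick, the same bound holds without knowledge of $T$.*

Since $b(k+1)\ge b'$, we always have $\sqrt V\le\sqrt2\,d/b'$, and $d/b'\le(d-b)/k$. Also $\ln N\ge\max\{\ln d,\ b\ln(d/b)\}$. Thus neither leading term exceeds its counterpart in (1) in order. For $d\ge2b$ both are smaller by $\tilde\Omega(\sqrt b)$. For $k=2$ the second is smaller by $\tilde\Omega(b^{3/2})$.

### 6.3 Lower Bounds on the Regret of Federated and Noncooperative Algorithms

Define

$$V_0=\frac{b\rho}{b'}+\frac{\rho^2}{(k+1)^2}\mathbb I_{b\ge2},\qquad\underline V=\max\Big\{V_0,\frac V{\ln^{12}d}\Big\}.$$

Note that $V_0\le V\le\min\{b,k+1\}V_0$.

**Theorem 3.** *If $d\ge2b$ and $T\ge d^C$, then*

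$$R_{\rm fed}\ge c\big(M\sqrt T+\sqrt{MT\underline V}\big),\qquad R_{\rm non}\ge cM\sqrt{T(1+\underline V)}.$$

We do not rely on the lower bound of the FedAMRO paper. In its hard instance every attribute except the best is zero, so one nonzero reading identifies the best attribute. Theorem 3 proves the order stated there independently.

Running SER on each client bounds $R_{\rm non}$ from above. Theorems 1–3 therefore give the following.

**Corollary 1.** *If $d\ge2b$ and $T\ge d^C$, then*

$$R_{\rm fed}=\tilde\Theta\big(M\sqrt T+\sqrt{MTV}\big),\qquad R_{\rm non}=\tilde\Theta\big(M\sqrt{T(1+V)}\big),\qquad\frac{R_{\rm non}}{R_{\rm fed}}=\tilde\Theta\Big(\sqrt{\min\{M,1+V\}}\Big).$$

*For $\rho=d/b$, the ratio diverges whenever $d/b'=\omega(\ln d)$ and $M=\omega(\min\{b,k+1,\ln^{12}d\}\ln d)$. If $d=O(b')$ or $\rho=O(1)$, the ratio is $O(\sqrt{\ln d})$ for every $M$.*

## 7 Conclusion

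We have characterized the federated and noncooperative minimax regrets of OSLR-DecD up to powers of $\ln d$. The single quantity $V$ decides how much collaboration can help. Our results leave open the exact logarithms, horizons below $\mathrm{poly}(d)$, and lower bounds for $d<2b$ or for nonlinear predictions.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $\sum_ir_i\le(2+(b+1)/b)/4\le1$, so the symbol is well defined. It is unbiased by construction. The matrix $\mathbb E[gg^\top]$ is diagonal, with $\mathbb Eg_i^2\le v_i^2/r_i+r_i/4\le5$. By AM–GM, $|v_i|/r_i\le2\sqrt b$, so $|\zeta|\le2\sqrt b+1$. The number of values is at most $1+2(d+1)(2\sqrt b+1)\le d^5$. ∎

*Proof of Lemma 2.* Let $\mathcal P$ be the set of probability vectors $p$ on $\{0,\dots,d\}$ with $p(\bar S)\le3/\rho$ for all $S$. The uniform vector $p^0$ has $p^0(\bar S)\le2b/d\le2/\rho$. Hence every admissible $z$ has some $p\in\mathcal P$ with $p_i\ge z_i^2/(2\rho)$ for all $i$: start from these masses and spread the remainder uniformly.

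Put $\nu_{il}=\mathbb E[u_i^2u_l'^2]$ and $\bar\nu=\sum_{i,l}\nu_{il}$. Let $\xi$ maximize $\sum\nu_{il}\ln\xi_{il}$ over the compact convex set

$$\Xi=\tfrac12p^0p^{0\top}+\tfrac12\mathrm{conv}\{pp^\top:p\in\mathcal P\}.$$

First-order optimality gives $\sum\nu_{il}\xi'_{il}/\xi_{il}\le\bar\nu$ for all $\xi'\in\Xi$. Therefore every admissible $z$ satisfies

$$\sum_{i,l}\nu_{il}z_i^2z_l^2/\xi_{il}\le8\rho^2\bar\nu.\tag{5}$$

Write $\xi=\mathbb E[pp^\top]$ for a random $p\in\mathcal P$. Draw $p$, then draw $I_1,\dots,I_n,J_1,\dots,J_n$ independently from $p$, and set

$$\tilde A=\frac1{n^2}\sum_{r,r'}\frac{z_{I_r}z_{J_{r'}}}{\xi_{I_rJ_{r'}}}e_{I_r}e_{J_{r'}}^\top.$$

This matrix is unbiased. Its entries are bounded by $2(d+1)^2$, since $\xi_{il}\ge1/(2(d+1)^2)$.

Fix $p$. If $F$ vanishes outside some $\bar S$, Cauchy–Schwarz gives

$$\mathbb E\Big(\frac1n\sum_rF(I_r)\Big)^2\le(\mathbb E_pF)^2+\frac1n\mathbb E_pF^2\le\Big(\frac3\rho+\frac1n\Big)\mathbb E_pF^2.$$

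Apply this to the $I$'s and then to the $J$'s. Averaging over $p,u,u'$ and using (5), we get

$$\mathbb E(u^\top\tilde Au')^2\le\Big(\frac3\rho+\frac1n\Big)^2\sum_{i,l}\frac{\nu_{il}z_i^2z_l^2}{\xi_{il}}\le8\Big(3+\frac\rho n\Big)^2\bar\nu.$$

Take $n=\min\{\lfloor h/2\rfloor,\lceil\rho\rceil\}$, and let $\hat A$ average $\lfloor h/(2n)\rfloor$ independent copies of $\tilde A$. If $n=\lfloor h/2\rfloor$, then $h/3\le n\le2\rho$ and the variance is $O(\rho^2\bar\nu/h^2)$. Otherwise there are at least $h/(8\rho)$ copies, each of variance $O(\bar\nu)$. ∎

## B Proof of Lemma 3

Suppose $u,u'$ are independent and both have second moment matrix at most $\sigma I_{\bar S}$. Integrating one vector at a time shows that, for any matrix $E$,

$$\mathbb E(u^\top Eu')^2\le\sigma^2\sum_{i,l\in\bar S}E_{il}^2.\tag{6}$$

**Regime I.** If a symbol of $\omega$ is zero, then $\hat\ell(\omega)=\ell(\omega)=0$. Otherwise $\omega=(\zeta e_i,\zeta'e_l)$ with $0<q(\omega)\le\pi_{il}$. This gives unbiasedness. It also bounds both $q|\hat\ell|$ and $|\ell|$ by $9b$.

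At least $b'/(2b)$ actions are drawn. By (6), the variance is at most

$$25\sum_{i,l}\pi_{il}\mathrm{Var}(\hat A_{il})\le\frac{50b}{b'}\sum_{\pi_{il}>0}A_{il}^2.$$

The last sum is at most $4\rho^2$, which suffices for $k\le2$ and $b\ge2$. For $b=1$, only row $0$, column $0$ and the diagonal occur, so the sum is at most $4\rho$.

**Regime II.** Lemma 1 gives $\mathbb E[\|\bar g\|_2^2\mid a]\le2+5(b+1)/b\le12$. By Lemma 2 the variance is $O(\rho/k+\rho^2/k^2)$. This is $O(V/b)$, because $b'\le2k$. Unbiasedness and the uniform bound also follow from Lemmas 1 and 2.

**Regime III.** All three matrices are unbiased and have entries bounded by $d^C$. Since $A$ is symmetric, the expression inside (3) has mean $(v+\Delta)^\top A(v+\Delta')=\ell(\omega)$ for each $(a,\omega)$. It remains to bound the variance.

Write $E^r=\hat A^r-A$. Given $a$, the vectors $\Delta,\Delta'$ are independent and centered, with covariance at most $(5/k)I_{\bar S}$. By Jensen's inequality and (6), the variance is at most three times

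$$\mathbb E(v^\top E^0v)^2+\frac{10}k\mathbb E\sum_{i\in\bar S}(E^1v)_i^2+\frac{25}{k^2}\sum_{i,l}\pi_{il}\mathbb E(E^2_{il})^2.\tag{7}$$

The first term is $O(\rho/k+\rho^2/k^2)$ by Lemma 2. The rows and entries copied from $\hat A^0$ contribute $O(1)$ to the two sums, because $\gamma\|E^0\|_F^2\le9$. The other entries contribute at most $\sum A_{il}^2\le4\rho^2$ to the last sum.

For the other rows, we bound the variance by the second moment. Let $Z=\sum_i\pi_i\tilde z_i^2$. Then $\mathbb EZ\le2\rho$ and $\|W\|_1\le2Z$. Given $S^\circ$,

$$\mathbb E\sum_{i\in\bar S}\tilde z_i^2\langle v,\hat z\rangle^2\le4Z+\frac1n\sum_l\frac{W_lz_l^2}{p_l}\le Z\Big(4+\frac{8\rho}n\Big).$$

Since $n\ge k/5$, (7) is $O(\rho/k+\rho^2/k^2)$. This is $O(V/k)$, because $b'\le2b$. ∎

## C Proof of Theorem 2

### C.1 A Technical Lemma

**Lemma 4.** *Let $\phi(r)=r\ln r-r+1$ and $p,r,\lambda>0$. Suppose that $\lambda|f|\le1$ and $\beta\ge0$, or that $p|f|\le\beta/2$. Then*

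$$p(1-r)f-p\phi(r)/\lambda-\beta(r-1-\ln r)\le3\lambda pf^2.$$

*Proof.* In the first case, drop the last term and maximize over $r$. The maximum is $p(e^{-\lambda f}-1+\lambda f)/\lambda\le\lambda pf^2$.

In the second case, suppose first that $r\le6$. Then $\phi(r)\ge(r-1)^2/12$, and maximizing a quadratic gives the claim. If $r>6$, then $\beta(r-1-\ln r)\ge\beta(r-1)/2\ge p|f|(r-1)$, so the left side is nonpositive. ∎

### C.2 Analyzing the Regret

The regret is at most $4MT$, so we may assume $T\ge d^C$ with $C$ large. Let $\mathcal B_\psi$ be the Bregman divergence of $\psi$, and let $\Phi_t$ be the objective in (4). Optimality of $q_t$ gives $\Phi_t(q_{t+1})\ge\Phi_t(q_t)+\mathcal B_\psi(q_{t+1},q_t)$. Telescoping yields, for every $q^*\in\mathcal Q$,

$$\sum_t\langle q_t-q^*,\hat\ell_t\rangle\le\psi(q^*)-\psi(q_1)+\sum_t\Big[\langle q_t-q_{t+1},\hat\ell_t\rangle-\mathcal B_\psi(q_{t+1},q_t)\Big].\tag{8}$$

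Let $\ell_t$ and $\ell_t^{[1]}$ be the true functions averaged over clients, and put $f_t=\hat\ell_t-\ell_t$. For every $q\in\mathcal Q$, both $\langle q,\ell_t\rangle$ and $\langle q^{[1]},\ell_t^{[1]}\rangle$ equal the average loss of a mixture that induces $q$. Hence

$$\langle q_t-q_{t+1},\hat\ell_t\rangle=\langle q_t^{[1]}-q_{t+1}^{[1]},\ell_t^{[1]}\rangle+\langle q_t-q_{t+1},f_t\rangle.$$

Pair the first term with the divergence of $H(q^{[1]})/\eta$, and the second with the rest of $\mathcal B_\psi$. Apply Lemma 4 coordinatewise, with $\lambda=\eta$ and $\lambda=s\eta$ respectively. Its conditions hold by $|\ell_t^{[1]}|\le9b$, Lemma 3 and $T\ge d^C$. The bracket in (8) is therefore at most

$$3\eta\langle q_t^{[1]},(\ell_t^{[1]})^2\rangle+3s\eta\langle q_t,f_t^2\rangle.$$

The first inner product is at most $100$, by (6) and Jensen's inequality. Given the past, the clients' errors are independent and centered. Lemma 3 then gives $\mathbb E\langle q_t,f_t^2\rangle\le CV/(sM)$.

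Let $q^w$ be the sketch law of an action with weights $w$, and take $q^*=(1-1/T)q^w+q_1/T$. The mixing changes the cumulative average loss by at most $4$. By Lemma 1, each entropy term of $\psi$ has range at most $10\ln d/\eta$. Since $q^*\ge q_1/T$, the barrier increases by at most $36d^{11}\ln T$. Taking expectations in (8) gives

$$\frac{\mathbb E[\mathrm{Reg}(w)]}M\le4+36d^{11}\ln T+\frac{20\ln d}\eta+C\eta T\Big(1+\frac VM\Big).$$

The first two terms are $O(\sqrt T)$, and substituting $\eta$ proves the bound. Under doubling, the epochs shorter than $d^C$ cost $O(Md^C)$ in total, and the other epochs form a geometric sum. ∎

## D Proof of Theorem 3

Notation in this appendix is independent of Sections 4 and 5. We prove the following statement for one client.

**Proposition 1.** *Let $d\ge2b$ and $n\ge d^C$. For each rate below, there is a prior on pairs consisting of a distribution on $\mathcal X_\rho\times[-1,1]$ and a competitor in $\mathcal W_b$. Under this prior, every single-client algorithm has at least the stated expected regret on $n$ independent examples.*

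- *(a) $c\sqrt{n\max\{1,b\rho/b'\}}$.*
- *(b) $c\sqrt n\,\rho/(k+1)$, if $b\ge2$.*
- *(c) $c\sqrt{nV}/\ln^6d$.*

This implies Theorem 3 in three steps.

1. Give all clients independent examples from one draw of the prior. Without collaboration, each client obeys the proposition with $n=T$ and the same competitor. Summing gives the bound on $R_{\rm non}$.
2. One client can simulate a federated algorithm by serving the $M$ clients in turn. Taking $n=MT$ gives $R_{\rm fed}\ge c\sqrt{MT\underline V}$.
3. Give all clients the same example in each round. One client with $k=d-b$ can simulate all of them and follow a uniformly random one. Part (a) with $n=T$ gives $R_{\rm fed}\ge cM\sqrt T$.

### D.1 Base Distributions

Let $f,u_0,u_1,\dots,u_D$ be independent uniform signs. Set $y=(f-u_0)/6$ and $x=\tilde x/(3\sqrt b)$. Each $u_i$ with $i\ge1$ enters exactly one attribute, which we call *active* and index by $i$. Attributes not listed below are zero.

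**Model A.** Let $s=b$, $m=\max\{2,\lfloor\rho\rfloor\}$ and $D=sm$. The active attributes are $\tilde x_i=f+u_i$. Split them into $s$ classes of size $m$.

**Model B.** This model requires $\rho\ge8$ and an integer $s$ with $1\le s\le b/5$. Let $\kappa\ge4$ be the largest power of $4$ with $s(\kappa+1)\le b$. Then $s\kappa>b/5$.

Let $\mathsf H$ and $\mathsf H'$ be the $\kappa\times\kappa$ tensor powers of two $4\times4$ Hadamard matrices, namely Sylvester's matrix and $\mathbf 1\mathbf 1^\top-2I$. The product of the two small matrices has entries $\pm2$. Hence $\mathsf H\mathsf H'$ has entries $\pm\sqrt\kappa$.

There are $s$ classes, each consisting of $\lfloor\rho/4\rfloor$ blocks. Every block has its own independent vectors $\zeta^+,\zeta^-$. Each is a uniform column of $\mathsf H'$ times a uniform sign, so it has mean zero and identity covariance. A block contains

- $2\kappa$ *keys* $f+\zeta_h^\pm$, for $h\in[\kappa]$;
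- $\kappa$ active attributes $u_i-\kappa^{-1/2}\langle\mathsf H_i,\zeta^+-\zeta^-\rangle$, one for each row $\mathsf H_i$.

Finally, there are $b-s(\kappa+1)$ *fillers*, each equal to $2f$ plus its own independent uniform sign. Here $m=\kappa\lfloor\rho/4\rfloor$ and $D=sm$.

In Model A, $D\le d$ and the energy is at most $4m/9\le\rho$. In Model B, at most $3b\rho/4+b\le b\rho\le d$ attributes are nonzero. In both models $|\tilde x_i|\le3$. Thus

$$x\in\mathcal X_\rho,\qquad D\ge b\rho/40,\qquad m\ge\max\{2,\rho/2\}.$$

A *transversal* contains one active attribute from each class. *Risk* means expected square loss.

**Lemma 5.** *In both models there are a family of* good *$b$-sets and numbers $L^*\le1$ and $\alpha=\Theta((sb)^{-1/2})$ with the following properties.*

1. *The best predictor $w^S$ on a good set $S$ lies in $\mathcal W_b$ and has risk $L^*$. Every predictor on any other $b$-set has risk at least $L^*+d^{-C}$.*
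2. *A good set contains exactly $s$ active attributes. Its residual $\langle w^S,x\rangle-y$ equals $\sum_{i\ge0}\alpha_i^Su_i$ plus a term not involving $u$. Here $\alpha_0^S=1/6$, $\alpha_i^S=\pm\alpha$ for active $i\in S$, and the other coefficients vanish.*
3. *Every transversal is the active part of a good set in which all these signs are positive.*

*Proof.* Write $\tilde x=\mu f+\nu$, where $\mu$ is a fixed vector and $\nu$ is independent of $f$. The covariance of $\nu$ is positive definite on the nonzero attributes. Let $\beta^S$ attain

$$\Pi(S)=\max_{\mathrm{supp}\,\beta\subseteq S}\ 2\langle\mu,\beta\rangle-\mathbb E\langle\beta,\nu\rangle^2,$$

with zero weight on zero attributes. By the Sherman–Morrison formula, the least risk on $S$ is $\frac1{36}(1+\frac1{1+\Pi(S)})$. It is attained at

$$w^S=\frac{\sqrt b\,\beta^S}{2(1+\Pi(S))}.\tag{9}$$

Call $S$ good if it maximizes $\Pi$. In Model A, $\Pi$ counts active attributes and $\beta^S$ is their indicator. All claims follow, with $\alpha=1/(6(b+1))$.

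In Model B, $\Pi$ is additive over blocks and fillers. A filler contributes $4$, with weight $2$. In a block, put $t=\kappa^{-1/2}\sum_i\beta_i\mathsf H_i$, summing over its active attributes. The noise variance of the block is

$$\|t\|_2^2+\sum_{h,\pm}(\beta_h^\pm\mp t_h)^2.$$

After maximizing over the selected key weights, position $h$ contributes

- $-3t_h^2\le0$ if neither of its keys is selected;
- $1\pm2t_h-2t_h^2\le3/2$ if one is selected;
- $2-t_h^2\le2$ if both are selected.

Let $\vartheta=\frac{3\kappa}{2(\kappa+1)}\ge\frac65$. Define the *deficit* of a block as $\vartheta$ times its number of selected attributes, minus its contribution.

If no active attribute is selected, then $t=0$, and the deficit is at least $1/5$ per selected key. Now suppose that $n_A\ge1$ active attributes are selected and that $n_1$ positions have exactly one key. Since $3/2-\vartheta=\vartheta/\kappa$, the deficit is at least $\vartheta(n_A-n_1/\kappa)$. This is at least $1/\kappa$ unless $n_A=1$ and $n_1=\kappa$.

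In that last case, let $i$ be the active attribute and let $\epsilon\in\{\pm1\}^\kappa$ describe the selected keys. The contribution is $\kappa+\langle\epsilon,\mathsf H_i\rangle^2/(2\kappa)$. If $\epsilon\ne\pm\mathsf H_i$, the deficit is at least $1$. If $\epsilon=\pm\mathsf H_i$, the deficit is zero, the key weights are $3/2$, and $\beta_i=\pm\sqrt\kappa/2$. Call such a selection *complete*.

The good sets therefore consist of all fillers and $s$ complete selections from distinct blocks. Every other $b$-set loses at least $1/(5\kappa)$ in $\Pi$. For good sets, $b\le\Pi\le4b$ and $\|\beta^S\|_2^2\le4b$. The claims follow from (9), with $\alpha=\sqrt\kappa/(12(1+\Pi))$. ∎

### D.2 Perturbed Distributions

Let $\mathcal E$ be a set of pairs from $\{0,\dots,D\}$. Let $\Theta\in[-1,1]^{\mathcal E}$ and $0<\tau\le d/\sqrt n$. Leave all other variables unchanged, and give $u$ the density

$$1-\tau\sum_{\{i,l\}\in\mathcal E}\Theta_{il}u_iu_l\tag{10}$$

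with respect to uniform signs. This density is within $\varepsilon=d^2\tau\le1/2$ of one. Write $L_\Theta$ for the resulting risk. For good $S$, Lemma 5 gives

$$L_\Theta(w^S)=L^*-G(S),\qquad G(S)=2\tau\sum_{\{i,l\}\in\mathcal E}\Theta_{il}\alpha_i^S\alpha_l^S.$$

For the analysis, *stop* the learner just before it uses a set that is not good for the $\lceil n/d^2\rceil$-th time. A round is *counted* if it precedes the stop and its set $S_t$ is good. Let $G_t=G(S_t)$ in counted rounds and $G_t=0$ otherwise.

**Lemma 6.** *For every good $S^*$, the hypotheses $w_t$ of the original learner satisfy*

$$\sum_{t=1}^n\big(L_\Theta(w_t)-L_\Theta(w^{S^*})\big)\ge\sum_{t=1}^n\big(G(S^*)-G_t\big)-2d^6.$$

*Proof.* Let $w$ be supported on a good set $S$. Under the base law, $\langle w-w^S,x\rangle$ is orthogonal to the residual of $w^S$. If its $L^2$ norm under that law is $r$, then

$$L_\Theta(w)-L_\Theta(w^S)\ge(1-\varepsilon)r^2-2\varepsilon r\ge-2\varepsilon^2.$$

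On a set that is not good, $L_\Theta(w)\ge(1-\varepsilon)(L^*+d^{-C})\ge L^*+d^{-C}/2$.

If there is no stop, sum these inequalities and use $n\varepsilon^2\le d^6$. If there is a stop, the left side of the lemma is at least $nd^{-C-2}/2-O(n\varepsilon)$. The right side is $O(n\varepsilon)=O(d^3\sqrt n)$. The claim follows because $n$ exceeds a sufficiently large power of $d$. ∎

Variables other than $u$ carry no information about $\Theta$. We may therefore view the stopped learner as a randomized procedure that adaptively reads coordinates of a fresh $u$ in each round. A pair is *read* when both its coordinates are read in the same round. With multiplicity, the number of pairs of active attributes read is at most

$$n(k+s)^2+n\le2n(k+s)^2.\tag{11}$$

Integrating out the unread signs shows that the observations of a round have density (10), with the sum restricted to the pairs read.

### D.3 Proof of Parts (a) and (b)

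Pick a round $t$ uniformly. If it is counted, let $F$ consist of the pairs of $\mathcal E$ contained in $\{0\}\cup S_t$. Otherwise let $F=\emptyset$.

**Lemma 7.** *Let the $\Theta_e$ be independent Bernoulli variables of mean $p\le1/2$. If the stopped learner reads at most $K$ pairs of $\mathcal E$, with multiplicity, then*

$$\mathbb E\sum_{e\in F}\Theta_e\le p\,\mathbb E|F|+2p\tau\sqrt{|\mathcal E|K}.$$

*Proof.* Changing $\Theta_e$ from $0$ to $1$ changes the density of a round by $\pm\tau$ when $e$ is read, and leaves it unchanged otherwise. All densities are at least $1/2$. Let $N_e$ count the reads of $e$.

Bound the KL divergence of each round by its $\chi^2$ divergence. By the chain rule and convexity, the transcript laws given $\Theta_e=0$ and $\Theta_e=1$ have KL divergence at most

$$4\tau^2\mathbb E[N_e\mid\Theta_e=0]\le8\tau^2\mathbb EN_e.$$

Pinsker's inequality gives $\mathbb P(e\in F\mid\Theta_e=1)\le\mathbb P(e\in F)+2\tau\sqrt{\mathbb EN_e}$. Multiply by $p$, sum over $e$, and apply Cauchy–Schwarz. ∎

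**Part (a).** Use Model A with

$$\mathcal E=\{\{0,i\}:i\in[D]\},\qquad p=1/m,\qquad K=n\min\{b',D\},\qquad\tau=\tfrac1{32}\sqrt{D/K}.$$

Lemma 7 gives $\mathbb E\sum_{e\in F}\Theta_e\le bp+b/16$. The sum $X=\sum_e\Theta_e$ has mean $b$ and variance $b(1-p)$. The best good set captures $\min\{X,b\}$ nonzero entries, and

$$\mathbb E\min\{X,b\}=b-\tfrac12\mathbb E|X-b|\ge b-\tfrac12\sqrt{b(1-p)}\ge bp+b/8.$$

Each captured entry adds $\tau\alpha/3$ to $G$, and $\alpha=\Theta(1/b)$. Lemma 6 gives regret at least $cn\tau-2d^6$, which proves (a).

**Part (b).** If $\rho<8$, part (a) suffices. Otherwise use Model B with $s=2$ when $b\ge10$, and Model A when $2\le b\le9$. Let $\mathcal E$ contain the $\binom s2m^2$ pairs of active attributes from different classes. Take

$$p=1/|\mathcal E|,\qquad K=2n(k+s)^2,\qquad\tau=\tfrac1{16}\sqrt{|\mathcal E|/K}.$$

Lemma 7 gives $\mathbb EG_t\le2\tau\alpha^2(m^{-2}+1/8)\le\frac34\tau\alpha^2$ for the random round $t$.

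With probability at least $1/2$, some $\Theta_e$ equals $1$. Choose $S^*$ by Lemma 5(3), from a transversal through such a pair if one exists. Then $\mathbb EG(S^*)\ge\tau\alpha^2$. The regret is at least $n\tau\alpha^2/4-2d^6\ge c\sqrt n\,\rho/(k+1)$. ∎

### D.4 Reduction to Edge Queries

From now on, $\mathcal E$ contains all pairs of active attributes and $\Theta\in\{\pm1\}^{\mathcal E}$. A *query* reveals one entry of $\Theta$ exactly.

**Lemma 8.** *Suppose a procedure runs for at most $n$ rounds, where $n\ge d^C$, and always reads at most $K$ pairs, where $K\ge n$. Let $\delta\in(0,1]$ and $\tau=c\,\delta^{3/2}D/\sqrt{K\ln d}$, with $c$ small. There is a simulator that makes at most $\delta D^2$ queries and, for every $\Theta$, reproduces the transcript within total variation $1/10$.*

*Proof.* **Step 1: Gaussian answers.** Suppose coordinate $l$ is read after the set $O$ in the same round. By (10), the conditional mean of $u_l$ is

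$$-\tau\sum_{i\in O}\Theta_{il}u_i+O(d^3\tau^2).$$

Put $\mu=\sqrt{\pi/2}\,\tau\Theta$. Replace the answer by the negated sign of a $\mathcal N(\sum_{i\in O}\mu_{il}u_i,1)$ variable. The conditional mean changes by $O(d^3\tau^2)$, and both means lie in $[-1/2,1/2]$. The total KL divergence is thus $O(nd^7\tau^4)=O(d^{11}/n)$, so the change costs at most $0.01$ in total variation. We simulate the modified process.

**Step 2: frequently read pairs.** Let $n_0=\lceil2K/(\delta D^2)\rceil\ge n/d^2$. Query a pair once it has been read in $n_0$ earlier rounds, and call it *closed* until then. This uses at most $\delta D^2/2$ queries.

To answer a read of $l$, it now suffices to sample $\mathcal N(\langle a,\mu\rangle,1)$. Here $a\in\mathbb R^{\mathcal E}$ has entry $u_i$ at each closed pair $\{i,l\}$ with $i\in O$, and is zero elsewhere. Let $F_t$ be the sum of $aa^\top$ over the reads of round $t$. We claim that, with probability at least $0.99$,

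$$\sum_tF_t\prec\Lambda I,\qquad\Lambda=Cn_0\ln d.\tag{12}$$

Fix the past of a round, a unit vector $h\in\mathbb R^{\mathcal E}$ and an index $l$. Along the reads, track $Z=\sum_ih_{il}u_i$ and $\Sigma=\sum_ih_{il}^2\le1$. Both sums run over the coordinates $i$ read so far for which $\{i,l\}$ is closed.

For fair signs, $e^{\lambda Z-\lambda^2\Sigma/2}$ is a supermartingale. Hence the event that $\Sigma\le v$ and $Z^2\ge2vx$ at some time has probability at most $2e^{-x}$. Take a union bound over the dyadic values $v\in[d^{-4},1]$. Except with probability $d^{-5}$, we obtain

$$Z^2\le C\ln d\,(\Sigma+d^{-4})$$

throughout the round. We also always have $Z^2\le d$. The modified law of a round has density at most $(1+O(d\tau))^d\le2$ with respect to fair signs.

Evaluate these bounds at the time $l$ is read, and sum over $l$. Since $h$ was arbitrary,

$$\mathbb E\big[F_t-C\ln d\,\mathrm{diag}(F_t)\ \big|\ \text{past}\big]\preceq Cd^{-3}\ln d\cdot I.$$

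The matrices inside this expectation have Frobenius norm $d^{O(1)}$. By Chebyshev's inequality, with probability at least $0.99$ their sum is within $d^{O(1)}\sqrt n\le n_0$, in Frobenius norm, of the sum of their conditional means. Also $\sum_t\mathrm{diag}(F_t)\preceq n_0I$. This proves (12).

**Step 3: one Gaussian vector supplies the answers.** Suppose the simulator holds $Y\sim\mathcal N(\Gamma\mu,\Gamma)$, starting with $\Gamma=\Lambda I$. Given $a$ with $aa^\top\prec\Gamma$, it draws

$$X\sim\mathcal N\big(a^\top\Gamma^{-1}Y,\ 1-a^\top\Gamma^{-1}a\big).$$

Computing means and covariances shows that $X\sim\mathcal N(\langle a,\mu\rangle,1)$. It also shows that $Y-aX$ is independent of $X$ and has law $\mathcal N((\Gamma-aa^\top)\mu,\Gamma-aa^\top)$.

The simulator answers using $X$ and continues with $Y-aX$ and $\Gamma-aa^\top$. By induction, the simulation is exact until the condition $aa^\top\prec\Gamma$ fails. By (12), this happens with probability at most $0.01$.

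**Step 4: generating that vector.** The two possible laws of an initial coordinate $Y_e$ are within total variation $\tau\sqrt\Lambda$. Write each as a mixture of a common part and a part that depends on $\Theta_e$. Sampling $Y_e$ then requires a query with probability at most $\tau\sqrt\Lambda$, which is at most $\delta/200$ for small $c$. By Markov's inequality, more than $\delta D^2/2$ such queries are needed with probability at most $0.01$.

The simulator aborts in either failure event. The three errors sum to less than $1/10$. ∎

**Lemma 9.** *Let $\theta$ be a uniform transversal. Given $\theta$, let the signs $\Theta_e$ be independent, with mean $\lambda$ if $e\subset\theta$ and mean zero otherwise. Let $Q\ge1$ be an integer with $\lambda^2\sqrt Q\le1$. An adaptive procedure with at most $B$ queries hits at least $Q$ distinct pairs inside $\theta$ with probability at most*

$$\frac1{10}+\frac{Cs\sqrt B}{mQ}.$$

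*Proof.* We may assume that the procedure is deterministic and never repeats a query. Modify the model so that only the first $Q$ queries inside $\theta$ are biased. This preserves the probability in question. We work in the modified model.

Let $\mathcal L_\theta$ be the likelihood ratio of the answers with respect to fair signs, and let $\mathbb E_0$ denote expectation under fair signs. Take two transversals with overlap $r=|\theta\cap\theta'|$. Under $\mathbb E_0$, a factor of $\mathcal L_\theta\mathcal L_{\theta'}$ has conditional mean $1+\lambda^2$ if the query is biased for both, and mean $1$ otherwise. The former occurs at most $\min\{Q,r^2\}\le r\sqrt Q$ times. Dividing by the conditional means gives a martingale, so

$$\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]\le e^{\lambda^2r\sqrt Q}\le e^r.$$

Let $\bar{\mathcal L}$ be the average of $\mathcal L_\theta$ over $\theta$, and put $\mathcal G=\{\bar{\mathcal L}\ge1/10\}$. Then $\mathbb P(\mathcal G^c)=\mathbb E_0[\bar{\mathcal L}\,\mathbb I_{\mathcal G^c}]\le1/10$.

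Now let $r$ be the overlap of two independent posterior draws. The posterior has density $\mathcal L_\theta/\bar{\mathcal L}$ with respect to the prior. Hence, for every $\varphi\ge0$,

$$\mathbb E[\mathbb I_{\mathcal G}\varphi(r)]\le10\,\mathbb E[e^{r_0}\varphi(r_0)],\qquad r_0\sim\mathrm{Bin}(s,1/m).\tag{13}$$

Put $x=s/m$. If $x\le1$, apply (13) with

$$\mathbb E\Big[e^{r_0}\binom{r_0}2\Big]=\binom s2\Big(\frac em\Big)^2\Big(1+\frac{e-1}m\Big)^{s-2}\le Cx^2.$$

If $x>1$, use $r^2\le98x^2+4e^{r-7x}$, and apply (13) with $\mathbb Ee^{2r_0-7x}\le1$. In both cases $\mathbb E[\mathbb I_{\mathcal G}\binom r2]\le Cx^2$.

Let $p_e$ be the posterior probability that $e\subset\theta$. Then $\sum_ep_e^2$ is the posterior mean of $\binom r2$. By Cauchy–Schwarz, the number $J$ of hits satisfies

$$\mathbb E[J\,\mathbb I_{\mathcal G}]=\mathbb E\Big[\mathbb I_{\mathcal G}\sum_{e\text{ queried}}p_e\Big]\le Cx\sqrt B.$$

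Markov's inequality completes the proof. ∎

### D.5 Proof of Part (c)

Put $h=\min\{b,k+1\}$ and let $C_1$ be a large constant. From (2),

$$V\le\frac{b\rho}{b'}(1+\rho)\qquad\text{and}\qquad V\le\frac{b\rho}{b'}+\frac{h\rho^2}{(k+1)^2}.$$

Parts (a) and (b) therefore suffice if $b=1$, if $\rho\le C_1\ln^2d$, or if $h\le C_1\ln d$. In the remaining case, by (a), it is enough to prove regret $c\sqrt{nh}\,\rho/((k+1)\ln^6d)$.

Use Model B with $s=\lfloor h/5\rfloor$, and the prior of Lemma 9 with

$$\lambda=32\sqrt{\ln d/s}\le1,\qquad Q=\lfloor\lambda^{-4}\rfloor.$$

Then $Q=\Theta(s^2/\ln^2d)$ and $Q\le\binom{\lceil s/2\rceil}2$. Take $K=2n(k+s)^2$ from (11), $\delta=c_1/\ln^4d$ with $c_1$ small, and $\tau$ as in Lemma 8. Let $S^*$ be the good set that Lemma 5(3) associates with $\theta$. Then

$$\mathbb EG(S^*)=2\tau\alpha^2\lambda\binom s2.$$

Simulate the stopped learner and pick a uniform round $t$. If it is counted, also query all pairs of active attributes in $S_t$. This uses at most $B=(\delta+m^{-2})D^2$ queries. Since $m\ge\frac12C_1\ln^2d$, the second term in Lemma 9 is

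$$O\big(\ln^2d\,\sqrt{\delta+m^{-2}}\big)\le1/10.$$

Let $r_t=|S_t\cap\theta|$ in counted rounds and $r_t=0$ otherwise. If $r_t\ge s/2$, at least $Q$ pairs inside $\theta$ are queried. Lemmas 8 and 9 thus give $\mathbb P(r_t\ge s/2)\le3/10$ for the real learner. Consequently $\mathbb E\binom{r_t}2\le\frac58\binom s2$.

It remains to bound what the learner can gain from the fluctuations of $\Theta$. Let

$$W=\max_\sigma\sum_{i<l}\big(\Theta_{il}-\mathbb E[\Theta_{il}\mid\theta]\big)\sigma_i\sigma_l,$$

where $\sigma\in\{0,\pm1\}^D$ is zero or has exactly $s$ nonzero entries. There are at most $(2D)^s$ such vectors. Given $\theta$, each sum is sub-Gaussian with variance proxy $\binom s2$. Hence $\mathbb EW\le s^{3/2}\sqrt{2\ln d}$.

Since $G_t\le2\tau\alpha^2(\lambda\binom{r_t}2+W)$, we obtain

$$\mathbb E[G(S^*)-G_t]\ge2\tau\alpha^2\Big(\frac38\lambda\binom s2-s^{3/2}\sqrt{2\ln d}\Big)\ge2\tau\alpha^2s^{3/2}\sqrt{\ln d}.$$

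Finally, apply Lemma 6 with $\alpha^2=\Theta(1/(sb))$, $D\ge b\rho/40$, $s=\Theta(h)$ and $s\le k+1$. For $n\ge d^C$, the expected regret is at least

$$c\,\frac{D\sqrt{ns}}{b(k+s)\ln^6d}-2d^6\ \ge\ c\,\frac{\rho\sqrt{nh}}{(k+1)\ln^6d}.$$

This proves Proposition 1, and with it Theorem 3. ∎
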